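# The Optimal Error of Kernel Regression under Log-Concave Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately a function can be recovered in kernel regression when the noise has an arbitrary symmetric log-concave density. For every kernel and every set of covariates, the error covariance of the optimal regressor under a Gaussian process prior is comparable, in the positive semi-definite order, to the posterior covariance in a model with Gaussian noise. The variances of this Gaussian noise differ between covariates and solve an explicit fixed point equation. The upper bound holds up to a universal constant. The lower bound loses one logarithm of the effective dimension. This loss is unavoidable for uniform noise, and it disappears for densities with slightly softer edges. For linear regression with an arbitrary fixed design we obtain, with the same precision, the minimax risk for every quadratic loss. Under uniform noise this risk is given by the $\ell_1$ Lewis weights of the design.

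## 1. Introduction

Kernel regressors are commonly measured against the Gaussian process (GP) regressor, or equivalently against kernel ridge regression. This benchmark is optimal for a Gaussian prior and Gaussian noise, and its error is known exactly. A single matrix formula gives the error for all kernels, all covariates and all linear functionals of the unknown function.

Grünewälder (2018) proposed a regressor of a different kind, the compact convex projection (CCP) regressor. It projects an interpolant of the data onto the convex hull of the functions $\pm r k(x_i,\cdot)$, and in experiments its accuracy was close to that of the GP regressor. By duality this projection minimizes the largest residual plus a norm penalty (Section 3). It is therefore the posterior mode for a Gaussian prior and *uniform* noise.

Under uniform noise the GP regressor is no longer the right benchmark. A constant can be estimated from $n$ observations with error $1/n$, whereas averaging gives $1/\sqrt n$. On the other hand, if the $n$ function values are unrelated, then only a constant factor can be gained. This raises the question of how much can be gained for a given kernel and given covariates. The Cramér–Rao bound gives no answer, since the Fisher information is infinite. Two-point lower bounds can miss the answer by a factor close to the dimension (Section 2.1.1).

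We show that the GP formula still gives the answer once the noise variances in it are changed. For uniform noise the rule is to *multiply the noise variance of each observation by the leverage of that observation*, where the leverages are computed with the new variances. A similar rule holds for every symmetric log-concave density. The reason is that a sharp edge of the density is only useful to the extent that the function value is already known. Hence the information in an observation depends on the accuracy of the fit at its covariate, which in turn depends on the information in all observations.

### 1.1 Literature

Fast rates for location parameters of non-smooth densities are classical (Ibragimov and Has'minskii, 1981). Gupta et al. (2022) obtain finite sample bounds through a smoothed Fisher information. Compton and Valiant (2025) and Wang and Gao (2026) attain, or nearly attain, the two-point lower bound without knowing the symmetric log-concave density.

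In regression, Baraud, Birgé, and Sart (2017) bound a global Hellinger loss for very general models, in general up to logarithms. Yi and Neykov (2024) study the minimizer of the largest residual for random designs and uniform noise. Compton and Schramm (2026) give efficient linear regression algorithms whose rates are governed by the Hellinger modulus of an unknown noise density. Reiß and Selk (2017) find the optimal rates for linear functionals over Hölder classes in one-sided boundary models. Several of these works adapt to the noise, which we do not attempt. We know of no earlier result that identifies the optimal error covariance for an arbitrary design when the Fisher information is infinite.

Replacing a likelihood by self-consistent Gaussian terms is the heuristic behind expectation propagation (Minka, 2001). A scalar fixed point equation gives the exact asymptotic error for designs with independent entries and proportional dimensions (Barbier et al., 2019). Our equation generalizes the one that defines Lewis weights (Lewis, 1978). We solve it with the contraction argument of Cohen and Peng (2015). Related weights for general losses are used for sparsification by Jambulapati et al. (2024).

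The upper bound uses Le Cam's idea of refining a pilot estimate on fresh data. The data are split with the theorem of Marcus, Spielman, and Srivastava (2015), which we apply repeatedly, as do Nitzan, Olevskii, and Ulanovskii (2016). The lower bound starts from a weighted van Trees inequality in the spirit of Bobrovsky, Mayer-Wolf, and Zakai (1987). Its weight is an inverse barrier Hessian, and the derivative calculation is familiar from the volumetric barrier (Vaidya, 1996).

### 1.2 Contributions

We prove *two theorems*. The *first* bounds the optimal error covariance from above by that of the equivalent Gaussian model. Its constant does not depend on the sample size, the dimension, the design or the noise. The main new tool is an exactly unbiased location estimator whose variance is very small near a prescribed point. The *second* theorem gives the reverse inequality up to one logarithm, and we show that this logarithm is needed. As *corollaries* we obtain the minimax risk of linear regression for arbitrary designs, an error formula for kernel regression, and explicit rates for periodic Sobolev kernels.

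## 2. Equivalent Gaussian Noise

We work in finite dimensions and return to kernels in Section 3. Let $a_1,\dots,a_n\in\mathbb R^D$ be fixed non-zero vectors. We observe

$$Y_i=\langle\theta,a_i\rangle+\xi_i,\qquad i\le n. \tag{1}$$

The $\xi_i$ are independent of each other and of $\theta$, and they have a known even log-concave density $p$. Thus $p=e^{-\rho}$ on an interval $(-b,b)$, with $b\le\infty$ and $\rho$ convex, and $p=0$ elsewhere. We measure the scale of the noise by $\sigma=1/(2p(0))$. The letters $c,C$ denote positive universal constants that may change between occurrences, and $\preceq$ is the positive semi-definite order.

The *information at resolution* $\delta>0$ is

$$J(\delta)=2\int_0^b\min\{\rho'(t),1/\delta\}\,\rho'(t)p(t)\,dt+\frac{2p(b-)}{\delta}.$$

This is the Fisher information with one factor of the score clipped at $1/\delta$, where a jump of the density counts as an infinite score. Directly from the definition,

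$$J \text{ is positive and non-increasing},\qquad \delta J(\delta)\text{ is non-decreasing},\qquad \delta J(\delta)\le 1/\sigma. \tag{2}$$

For uniform noise on $[-\sigma,\sigma]$ we have $J(\delta)=1/(\sigma\delta)$.

Given a prior precision matrix $G_0\succeq0$, consider the equation

$$G=G_0+\sum_{i=1}^nJ(\delta_i)\,a_ia_i^\top,\qquad \delta_i^2=\langle a_i,G^{-1}a_i\rangle. \tag{3}$$

It says that $G^{-1}$ is the posterior covariance under Gaussian noise with variances $1/J(\delta_i)$, and that $\delta_i$ is the posterior standard deviation of $\langle\theta,a_i\rangle$ in that model. Write $T(G)$ for the right side of the first identity. We equip the positive definite matrices with the complete metric $\operatorname{dist}(G,G')=\min\{\log t: G/t\preceq G'\preceq tG\}$.

**Lemma 1** *If $G_0+\sum_i a_ia_i^\top$ is invertible, then (3) has a unique positive definite solution $G$. Every positive definite $G'$ satisfies $\operatorname{dist}(G',G)\le2\operatorname{dist}(G',T(G'))$, and $G'\preceq T(G')$ implies $G'\preceq G$.*

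Indeed, by (2), $G'\preceq tG''$ with $t\ge1$ implies $T(G')\preceq\sqrt t\,T(G'')$. So $T$ is monotone and contracts distances by the factor $1/2$, and all claims follow by iterating $T$. The iteration also computes $G$, with one weighted ridge regression per step.

From now on $G$ and $\delta_i$ refer to the solution of (3). The *leverages* and the *effective dimension* are

$$\ell_i=\delta_i^2J(\delta_i)\in(0,1],\qquad d=\sum_{i=1}^n\ell_i\le\min\{n,D\}.$$

For uniform noise $1/J(\delta_i)=\sigma^2\ell_i$, which is the rule from the introduction.

### 2.1 The Optimal Error

Let $G_0$ be invertible and $\theta\sim N(0,G_0^{-1})$. The error matrix of the posterior mean $\hat\theta=\mathbb E[\theta\mid Y]$ is

$$\mathcal E=\mathbb E\,(\hat\theta-\theta)(\hat\theta-\theta)^\top.$$

It is the smallest error matrix of any estimator in the order $\preceq$.

**Theorem 2** *For every design, every positive definite $G_0$ and every symmetric log-concave noise density,*

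$$\mathcal E\preceq C\,G^{-1}.$$

The idea of the proof is easiest to see for uniform noise on $[-1,1]$. Rounding $m+\xi$ to the nearest even integer gives an unbiased estimate of $m$ with variance at most $2|m|$. If we subtract a good pilot estimate from an observation, round, and add the pilot back, then we obtain a new unbiased observation with far less noise. A pilot whose variance is too large by a factor $A$ produces observations whose variance is too large by only $\sqrt A$. This gain absorbs the constant factors lost in splitting the data, and an induction closes.

Exact unbiasedness matters, because small biases could add up over the dimensions. Most of the work lies in finding a substitute for rounding under general noise.

The lower bound is slightly stronger if the edges of the density are softer than a jump, in the following sense.

**Assumption 1:** *There are $\kappa\ge1$ and $\beta\in[0,1)$ such that $J(t\delta)\le\kappa t^{-\beta}J(\delta)$ whenever $0<t\le1$ and $\delta^2J(\delta)\le1$.*

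By (2), the same inequality always holds with $\kappa=\beta=1$.

**Theorem 3** *In the setting of Theorem 2,*

$$\mathcal E\succeq\frac{c}{\log(2+d)}\,G^{-1}\qquad\text{and}\qquad\sum_{i=1}^nJ(\delta_i)\langle a_i,\mathcal Ea_i\rangle\ge c\,d.$$

*Under Assumption 1, $\mathcal E\succeq c_{\kappa,\beta}\,G^{-1}$, where $c_{\kappa,\beta}>0$ depends only on $\kappa$ and $\beta$.*

By Theorem 2 the sum is also at most $Cd$. So no logarithm is lost in this weighted average over the covariates.

#### 2.1.1 Examples

**Linear regression.** Suppose that the $a_i$ span $\mathbb R^D$ and that $\theta$ is an unrestricted parameter. Let $G$ solve (3) with $G_0=0$. The Pitman estimator is the posterior mean for the flat prior.

**Corollary 4** *For every positive semi-definite matrix $M$,*

$$\frac{c\operatorname{tr}(MG^{-1})}{\log(2+D)}\le\inf_{\tilde\theta}\sup_{\theta\in\mathbb R^D}\mathbb E\langle\tilde\theta-\theta,M(\tilde\theta-\theta)\rangle\le C\operatorname{tr}(MG^{-1}).$$

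*The Pitman estimator attains the upper bound for all $M$ simultaneously. The logarithm can be dropped if $M=G$. Under Assumption 1 it can be dropped for all $M$, with $c_{\kappa,\beta}$ in place of $c$.*

**Lewis weights.** Let $p_\alpha(t)\propto(1-|t|)^{\alpha-1}$ on $(-1,1)$, where $\alpha\ge1$. On the bounded range of $\delta$ where $\delta^2J(\delta)\le1$, integration gives

$$J(\delta)\asymp\delta^{\alpha-2}\ \ (\alpha<2),\qquad J(\delta)\asymp\log(2+1/\delta)\ \ (\alpha=2),\qquad J(\delta)\asymp1\ \ (\alpha>2), \tag{4}$$

with constants depending on $\alpha$. In particular, Assumption 1 holds for all $\alpha>1$. The $\ell_\alpha$ Lewis weights of the design are the numbers $w_i>0$ determined by

$$w_i^{2/\alpha}=\langle a_i,\Gamma_\alpha a_i\rangle,\qquad\Gamma_\alpha=\Big(\sum_iw_i^{1-2/\alpha}a_ia_i^\top\Big)^{-1}.$$

**Corollary 5** *For the noise density $p_\alpha$ with $1<\alpha<2$, the minimax risk in Corollary 4 equals $\operatorname{tr}(M\Gamma_\alpha)$ up to factors depending only on $\alpha$. For the uniform density $p_1$, Corollary 4 holds with $G^{-1}=\Gamma_1$.*

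For instance, take uniform noise and a design that consists of $D$ columns of an $n\times n$ Hadamard matrix. Then $\Gamma_1=(D/n^2)I$, while least squares has covariance $I/(3n)$. Two parameters that differ by $g$ are hard to distinguish only if $\sum_i|\langle g,a_i\rangle|=O(1)$, which forces $|g_1|=O(1/n)$. The two-point bound for a single coefficient is thus of order $1/n^2$, but its minimax risk is at least $cD/(n^2\log(2+D))$.

**The logarithm.** The factor $\log(2+D)$ cannot be replaced by a smaller one.

**Corollary 6** *For uniform noise and every $D\ge3$ there are a design and a non-zero $M\succeq0$ whose minimax risk is at most $C\operatorname{tr}(MG^{-1})/\log D$.*

## 3. Kernel Regression

Let $k$ be a kernel with reproducing kernel Hilbert space $\mathcal H$. Fix covariates $x_1,\dots,x_n$ with $k(x_i,x_i)>0$, write $K$ for the kernel matrix, and let $Y_i=f(x_i)+\xi_i$.

### 3.1 Projections and Posterior Modes

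Suppose that $h\in\mathcal H$ interpolates the data. The CCP regressor is the projection $g$ of $h$ onto $\{\sum_i\alpha_ik(x_i,\cdot):\|\alpha\|_1\le r\}$. The projection is characterized by being a subgradient, at $h-g$, of the support function of this set. This is the optimality condition for minimizing

$$\tfrac12\|g\|_{\mathcal H}^2+r\max_i|Y_i-g(x_i)|.$$

Dualities of this kind are well known in support vector regression (Bi and Bennett, 2003). It follows that $g$ has the smallest norm among all functions whose largest residual does not exceed that of $g$. So $g$ is the posterior mode for uniform noise of that width.

Our theorems concern the posterior mean, and the mode cannot take its place. To see this, let $K=\mathbf 1\mathbf 1^\top+t(I-\mathbf 1\mathbf 1^\top/n)$ and let the noise be uniform on $[-1,1]$. As $t\to\infty$, the mode estimates the average of the $f(x_i)$ by the point of $[\bar Y-1,\bar Y+1]$ that is closest to zero. Its error is of order one, although $\bar Y$ has error of order $1/\sqrt n$.

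### 3.2 The Error Formula

In terms of the kernel matrix, (3) reads

$$\delta_i^2=\big(K-K(K+N)^{-1}K\big)_{ii},\qquad N=\operatorname{diag}\big(1/J(\delta_1),\dots,1/J(\delta_n)\big).$$

Let $\Lambda=\langle u,\cdot\rangle$ be a continuous linear functional on $\mathcal H$, such as a point evaluation. With $\mathbf u=(u(x_i))_{i\le n}$, put

$$v(\Lambda)=\|u\|_{\mathcal H}^2-\mathbf u^\top(K+N)^{-1}\mathbf u.$$

This is the usual GP posterior variance for the noise covariance $N$.

**Corollary 7** *If $f$ is a centered Gaussian process with covariance $k$, then for every $\Lambda$*

$$\frac{c\,v(\Lambda)}{\log(2+d)}\le\mathbb E\big(\Lambda f-\mathbb E[\Lambda f\mid Y]\big)^2\le C\,v(\Lambda).$$

*Under Assumption 1 the left side can be replaced by $c_{\kappa,\beta}\,v(\Lambda)$. Moreover, there is a randomized estimator of $\Lambda f$ whose mean absolute error is at most $C\sqrt{v(\Lambda)}$ for every fixed $f$ in the unit ball of $\mathcal H$.*

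As an illustration, take $x_i=i/n$ on the circle and the periodic Sobolev kernel $k(x,x')=\sum_{m\in\mathbb Z}(1+|m|)^{-2\nu-1}\cos(2\pi m(x-x'))$ with $\nu>0$.

**Corollary 8** *For this Gaussian process and the noise density $p_\alpha$, $1\le\alpha<2$, the optimal mean squared error is of order*

$$n^{-2\nu/(\alpha\nu+1)}\ \text{ for } f(x_i),\qquad n^{-(2\nu+1)/(\alpha\nu+1)}\ \text{ for }\textstyle\int f.$$

*For $\alpha=1$ the lower bound for $\int f$ holds up to a factor $\log n$.*

The GP regressor has errors of order $n^{-2\nu/(2\nu+1)}$ and $n^{-1}$, so it loses a power of $n$ in both cases. For $\alpha=1$ the second exponent agrees with the one found by Reiß and Selk (2017) in their boundary model.

## 4. Discussion and Open Problems

Equation (3) gives a benchmark for non-linear kernel regressors that can be computed before any response is observed. The posterior mean attains it. This mean can be approximated by sampling from a log-concave density, but that is much more expensive than the conditional gradient iterations behind the CCP regressor. It would be useful to find a projection method that reaches the benchmark at a comparable cost.

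The proof of Theorem 3 bounds $\mathcal E$ from below by the error in a Gaussian model with *random* noise variances, and no logarithm is lost in that step. We do not know whether that bound is always sharp up to a constant. Our lower bounds for kernels concern the Gaussian prior, and the minimax risk over the unit ball of $\mathcal H$ may be smaller. Finally, we assume that the density is known and symmetric. Symmetry is essential for Lemma 10 below, since for standard exponential noise the only unbiased location estimator from one observation $y$ is $y-1$.

## 5. The Proofs of the Two Theorems and the Corollaries

Longer proofs are divided into claims, and the argument for a claim is enclosed between **P** and **Q**.

### 5.1 The First Theorem

We need two lemmas about the noise. For $|t|<b$ let $s(t)=\mathbb P(\xi>|t|)/p(t)$ be the Mills ratio.

**Lemma 9** *(i) We can write $\xi=\tau(\eta)$, where $\eta$ has density $e^{-|x|}/2$, $\tau'=s\circ\tau\le\sigma$, and $\log\tau'$ is 1-Lipschitz. Moreover, $\mathbb E\xi^2\le2\sigma^2$.*

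*(ii) For every $\delta>0$, $\ \mathbb E\min\{s(\xi)^{-2},\delta^{-2}\}\le16J(\delta)$.*

**Proof** (i) Almost everywhere on $(0,b)$ we have $s'=\rho's-1$, and $0\le\rho's\le1$ by convexity of $\rho$. So $s$ is 1-Lipschitz and $s\le s(0)=\sigma$. Let $\tau$ be the inverse of $t\mapsto-\operatorname{sgn}(t)\log\mathbb P(|\xi|>|t|)$. Then $\eta=\tau^{-1}(\xi)$ has the stated density, $\tau'=s\circ\tau$, and $(\log\tau')'=s'\circ\tau$. Finally, $|\xi|\le\sigma|\eta|$.

(ii) Almost everywhere on $(0,b)$,

$$\frac{p}{(s+\delta)^2}-\Big(\frac p{s+\delta}\Big)'=\frac{\rho'p}{s+\delta}+\frac{\rho'ps}{(s+\delta)^2}\le\frac{2\rho'p}{s+\delta}\le2\min\{\rho',1/\delta\}\rho'p+\frac{p}{2(s+\delta)^2}.$$

Integration gives $\int_0^bp/(s+\delta)^2\le2J(\delta)$. Hence $\mathbb E(s(\xi)+\delta)^{-2}\le4J(\delta)$, which implies the claim. ■

The next lemma is the substitute for rounding.

**Lemma 10** *For every $\delta>0$ there is a measurable function $\psi_\delta$ such that, for all $m\in\mathbb R$,*

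$$\mathbb E\psi_\delta(m+\xi)=m\qquad\text{and}\qquad\operatorname{Var}\psi_\delta(m+\xi)\le\frac{Ce^{|m|/(2\delta)}}{J(\delta)}.$$

**Proof** If $\delta\ge\sigma$, then $J(\delta)\le\sigma^{-2}$ and we take $\psi_\delta(y)=y$. So let $\delta<\sigma$. Write $L(z)=\mathbb Ee^{z\xi}$.

**(a)** Suppose that $\lambda>0$ and that $L$ is finite on $(-4\lambda,4\lambda)$. Then there is a real function $\varphi$ such that, for all $m$,

$$\mathbb E[\varphi(m+\xi)-\varphi(-m-\xi)]=m,\qquad\int\varphi(y)^2e^{-2\lambda y}dy\le\frac{L(3\lambda)^2}{4\lambda^3L(2\lambda)^4}.$$

**P** The function

$$\Phi(z)=\frac{L(2\lambda-z)L(2\lambda+z)}{L(2\lambda)^2}$$

is even, satisfies $\Phi(0)=1$, and is analytic and bounded in a neighborhood of the strip $|\operatorname{Re}z|\le\lambda$. On the line $z=\lambda+i\omega$ we have $L(2\lambda-z)=\overline{L(z)}$. So $|\Phi/L|\le L(3\lambda)/L(2\lambda)^2$ on this line, away from the isolated zeros of $L$. Define

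$$\varphi(y)=\frac1{2\pi}\int_{\mathbb R}\frac{e^{zy}\,\Phi(z)}{z^2L(z)}\,d\omega,\qquad z=\lambda+i\omega.$$

The integral converges absolutely, and it is real by conjugation symmetry. Plancherel's identity and $\int|z|^{-4}d\omega=\pi/(2\lambda^3)$ give the second assertion. By Fubini's theorem,

$$\mathbb E\varphi(m+\xi)=\frac1{2\pi i}\int_{\operatorname{Re}z=\lambda}\frac{e^{zm}\Phi(z)}{z^2}\,dz.$$

Since $p$ and $\Phi$ are even, $\mathbb E\varphi(-m-\xi)$ is the same integral over the line $\operatorname{Re}z=-\lambda$, also oriented upwards. The difference is the residue at zero, which is $m$. **Q**

We apply (a) at several depths in the tail. For $r\ge0$ let $t(r)=\sup\{t:p(t)\ge p(0)e^{-r}\}$. This function is non-negative, non-decreasing and concave. By Jensen's inequality, $\sigma=\int_0^\infty t(r)e^{-r}dr\le t(1)$. Put $p_j=p(0)e^{-j}$ for $j\ge0$ and $t_j=t(j)$ for $j\ge1$, and let

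$$\Delta_1=t_1,\qquad\Delta_j=t_j-t_{j-1}\ \ (j\ge2),\qquad h_j=\max\{\Delta_j,\delta\},\qquad I_j=p_j/h_j.$$

The $\Delta_j$ are non-increasing and $\delta<t_1$, so $h_j\le t_j$. Call $j\ge1$ *good* if $e^{l/2}I_l\le e^{j/2}I_j$ for all $1\le l\le j$.

**(b)** There is a finite set $F$ of good indices with $I_F:=\sum_{j\in F}I_j\ge cJ(\delta)$.

**P** Substitute $r=\rho(t)-\rho(0)$ in the definition of $J$. A jump of $p$ corresponds to a half-line on which $t'(r)=0$. Since $t'\ge\Delta_{j+1}$ on $(j-1,j)$,

$$J(\delta)=2\int_0^\infty\frac{p(0)e^{-r}}{\max\{t'(r),\delta\}}\,dr\le2e^2\sum_{j\ge1}I_j<\infty.$$

If $l$ is the last good index with $l\le j$, then $I_j\le e^{-(j-l)/2}I_l$. So the good indices carry a fixed fraction of the sum, and finitely many of them carry half of that. **Q**

**(c)** Let $j$ be good and write $y=t_j+xh_j$. Then

$$p(y)\le p_je^{-x}\ \ (x>0),\qquad p(y)\le e^2p_j(1+x^2)\ \ (x\le0),\qquad p(y)\ge p_j\ \ (-1<x<0).$$

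**P** The first bound follows from $t(j+r)\le t_j+rh_j$, and the third from $h_j\le t_j$.

For the second we may assume $p(y)>0$. Choose $l\ge1$ with $p_l<p(y)\le p_{l-1}$, so that $y\le t_l$. If $l\ge j-1$, then $p(y)\le e^2p_j$. Otherwise, since $j$ is good, $h_{l+1}\ge e^{(j-l-1)/2}h_j>\delta$. Hence $h_{l+1}=\Delta_{l+1}\le t_j-y$. This gives $x^2\ge e^{j-l-1}$, and $p(y)\le p_{l-1}\le e^2x^2p_j$. **Q**

**(d)** For $j\in F$ let $\lambda_j=1/(4h_j)$. By (c), $L$ is finite on $(-4\lambda_j,4\lambda_j)$, and

$$L(2\lambda_j)\ge cp_jh_je^{2\lambda_jt_j},\qquad L(3\lambda_j)\le Cp_jh_je^{3\lambda_jt_j}.$$

Let $\varphi_j$ be the function from (a) for $\lambda_j$, and put $W_j(y)=e^{2\lambda_j(y-t_j)}/p_j$. Then

$$\int\varphi_j^2/W_j\le Ch_j/p_j=C/I_j.$$

With $x$ as in (c) and $q=p(y)/p_j>0$, the two upper bounds in (c) give

$$p(y)W_j(y)=qe^{x/2}\le C\min\{q^{1/2},q^{-1}\}.$$

As $j$ varies, $q$ runs through a geometric progression. So $p\sum_{j\in F}W_j\le C$ everywhere. Since $2\lambda_j\le1/(2\delta)$, it follows that $p(y-m)\sum_{j\in F}W_j(y)\le Ce^{|m|/(2\delta)}$.

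Now let $\varphi=\sum_{j\in F}(I_j/I_F)\varphi_j$ and $\psi_\delta(y)=\varphi(y)-\varphi(-y)$. This estimator is unbiased by (a). By the Cauchy–Schwarz inequality,

$$\mathbb E\varphi(m+\xi)^2\le\int\Big(\sum_{j\in F}\frac{I_j^2\varphi_j(y)^2}{I_F^2W_j(y)}\Big)\Big(\sum_{j\in F}W_j(y)\Big)p(y-m)\,dy\le\frac{Ce^{|m|/(2\delta)}}{I_F}.$$

The same bound holds for $\mathbb E\varphi(-m-\xi)^2$, and (b) completes the proof. ■

We also use two published results.

- *Partitions* (Marcus et al., 2015, Corollary 1.5). If finitely many vectors satisfy $\sum_iy_iy_i^\top=I$ and $\|y_i\|^2\le\epsilon$, then the indices can be split into two sets, on each of which $\sum y_iy_i^\top\preceq(1/\sqrt2+\sqrt\epsilon)^2I$. The hypothesis $\sum_iy_iy_i^\top\preceq I$ suffices, because the family can be completed with short vectors. For $\epsilon=1/40$ the factor is below $3/4$.
- *Tails* (Lovász and Vempala, 2007, Lemma 5.7). A real log-concave random variable $X$ with $\mathbb EX^2\le1$ satisfies $\mathbb P(|X|>t)\le e^{1-t}$. Hence $\mathbb Ee^{|X|/2}\le C$.

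**Proof of Theorem 2** We show by induction on $n\ge0$ that $\mathcal E\preceq C_0G^{-1}$, where $C_0\ge1$ is chosen at the end. No other constant depends on $C_0$. Write $J_i=J(\delta_i)$.

**(i) Splitting the data.** Let $S_0=\{i:\ell_i>1/40\}$. The vectors $y_i=\sqrt{J_i}\,G^{-1/2}a_i$ satisfy $\sum_iy_iy_i^\top\preceq I$ and $\|y_i\|^2=\ell_i$. So the remaining indices split into sets $S_1,S_2$ with $\sum_{i\in S_j}J_ia_ia_i^\top\preceq\frac34G$ for $j=1,2$. Subtracting from (3) gives

$$B_j:=G_0+\sum_{i\in S_0\cup S_j}J_ia_ia_i^\top\succeq G/4,\qquad j=1,2. \tag{5}$$

We label the sets so that $S_1\neq\emptyset$ unless both are empty. If both are empty, which includes the case $n=0$, then step (ii) is omitted.

**(ii) The pilot.** Consider the problem with only the observations in $S_0\cup S_2$, and let $T_2$ be its fixed point map. By (2), $J(4\delta_i)\ge J_i/4$. Therefore $T_2(G/16)\succeq B_2/4\succeq G/16$. By Lemma 1 the fixed point of $T_2$ dominates $G/16$. This problem has fewer than $n$ observations, so its error matrix is at most $16C_0G^{-1}$.

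For $i\in S_1$ let $m_i$ and $v_i^2$ be the conditional mean and variance of $\langle\theta,a_i\rangle$ given these observations. Then $\mathbb Ev_i^2\le16C_0\delta_i^2$. The conditional law is a marginal of a log-concave density, so it is log-concave.

**(iii) New observations.** Define

$$Z_i=Y_i\ \ (i\in S_0),\qquad Z_i=m_i+\psi_{\gamma_i}(Y_i-m_i)\ \ (i\in S_1),$$

where $\gamma_i=\delta_i\lceil v_i/\delta_i\rceil$. Let $\zeta_i=Z_i-\langle\theta,a_i\rangle$. We claim that the $\zeta_i$ are centered, uncorrelated with each other and with $\theta$, and that

$$\mathbb E\zeta_i^2\le C_1\sqrt{C_0}/J_i$$

for a universal constant $C_1\ge1$.

**P** For $i\in S_0$, (2) gives $\ell_iJ_i=(\delta_iJ_i)^2\le\sigma^{-2}$. So $\mathbb E\zeta_i^2\le2\sigma^2\le80/J_i$.

For $i\in S_1$, the noise $\xi_i$ is independent of $\theta$ and of the pilot observations. Lemma 10, the tail bound and (2) give

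$$\mathbb E\zeta_i^2\le C\,\mathbb E\frac{e^{|\langle\theta,a_i\rangle-m_i|/(2\gamma_i)}}{J(\gamma_i)}\le C\,\mathbb E\frac1{J(\gamma_i)}\le\frac{C\,\mathbb E\gamma_i}{\delta_iJ_i}\le\frac{C(1+4\sqrt{C_0})}{J_i}.$$

For $i\in S_1$, Lemma 10 also shows that $\zeta_i$ has mean zero given $\theta$ and all $\xi_j$ with $j\ne i$. No other $\zeta_j$ depends on $\xi_i$. So $\zeta_i$ is uncorrelated with $\theta$ and with the other $\zeta_j$. The variables $\zeta_i=\xi_i$, $i\in S_0$, are independent of each other and of $\theta$. **Q**

**(iv) Ridge regression.** Let $\tilde\theta=B_1^{-1}\sum_{i\in S_0\cup S_1}J_iZ_ia_i$. Then

$$\tilde\theta-\theta=B_1^{-1}\Big(\sum_{i\in S_0\cup S_1}J_i\zeta_ia_i-G_0\theta\Big).$$

By (iii), the second moment matrix of the bracket is at most $C_1\sqrt{C_0}\,B_1$. The optimality of the posterior mean and (5) yield

$$\mathcal E\preceq C_1\sqrt{C_0}\,B_1^{-1}\preceq4C_1\sqrt{C_0}\,G^{-1}.$$

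The choice $C_0=16C_1^2$ closes the induction. ■

### 5.2 The Second Theorem

**Proof of Theorem 3** Let $s_i=s(\xi_i)$ and consider the random matrix

$$H=G_0+\sum_{i=1}^ns_i^{-2}a_ia_i^\top.$$

**(i)** We have $\mathcal E\succeq\frac18\mathbb EH^{-1}$.

**P** Write $\xi_i=\tau(\eta_i)$ as in Lemma 9. Let $\partial_i=\partial/\partial\eta_i$ and $\mathcal D_i\phi=\operatorname{sgn}(\eta_i)\phi-\partial_i\phi$. If $\phi$ and $\chi$ are Lipschitz in $\eta_i$, then integration by parts in this variable gives $\mathbb E[\chi\,\mathcal D_i\phi]=\mathbb E[\phi\,\partial_i\chi]$.

Fix $u\in\mathbb R^D$ and put

$$V=H^{-1}u,\qquad\phi_i=\frac{\langle a_i,V\rangle}{s_i},\qquad\Pi_{ij}=\frac{\langle a_i,H^{-1}a_j\rangle}{s_is_j},\qquad b_i=-\partial_i\log s_i.$$

Then $0\preceq\Pi\preceq I$, $|b_i|\le1$, and

$$\langle V,G_0V\rangle+\sum_i\phi_i^2=\langle u,H^{-1}u\rangle,\qquad\partial_j\phi_i=b_j(\mathbf 1_{i=j}-2\Pi_{ij})\phi_j. \tag{6}$$

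The $\phi_i$ and $\Pi_{ij}$ are bounded smooth functions of $\log s_1,\dots,\log s_n$. Their derivatives in these variables are polynomials in $\phi$ and $\Pi$, so they are bounded too. Each $\log s_j$ is a Lipschitz function of $\eta_j$ alone. For $i\ne j$ we may therefore integrate by parts twice:

$$\mathbb E[\mathcal D_i\phi_i\,\mathcal D_j\phi_j]=\mathbb E[\phi_i\,\mathcal D_j\partial_i\phi_j]=\mathbb E[\partial_j\phi_i\,\partial_i\phi_j]\le2\,\mathbb E[\Pi_{ij}^2(\phi_i^2+\phi_j^2)].$$

We also have $|\mathcal D_i\phi_i|\le2|\phi_i|$ and $\sum_j\Pi_{ij}^2\le1$. Hence $\mathbb E(\sum_i\mathcal D_i\phi_i)^2\le8\,\mathbb E\sum_i\phi_i^2$.

Let $U=\langle G_0\theta,V\rangle-\sum_i\mathcal D_i\phi_i$. Since $\theta$ is centered and independent of the noise, (6) gives $\mathbb EU^2\le8\,\mathbb E\langle u,H^{-1}u\rangle$.

Now take a smooth compactly supported $g:\mathbb R^n\to\mathbb R$ with partial derivatives $g_i$, and let $X=\langle u,\theta\rangle-g(Y)$. Integration by parts in $\theta$ and in $\eta_i$ gives

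$$\mathbb E[X\langle G_0\theta,V\rangle]=\mathbb E\Big[\langle u,V\rangle-\sum_ig_i(Y)\langle a_i,V\rangle\Big],\qquad\mathbb E[X\mathcal D_i\phi_i]=-\mathbb E[g_i(Y)\langle a_i,V\rangle].$$

So $\mathbb E[XU]=\mathbb E\langle u,H^{-1}u\rangle$. By the Cauchy–Schwarz inequality, $\mathbb EX^2\ge\frac18\mathbb E\langle u,H^{-1}u\rangle$. Such functions $g$ are dense in $L^2$ of the law of $Y$, which proves the claim. **Q**

**(ii) Separating the large weights.** The weights $s_i^{-2}$ can have infinite mean, so Jensen's inequality does not suffice to bound $\mathbb EH^{-1}$. After a linear change of coordinates we may assume $G=I$. With the unit vectors $e_i=a_i/\delta_i$ and the weights $w_i=\delta_i^2/s_i^2$,

$$G_0+\sum_i\ell_ie_ie_i^\top=I,\qquad H=G_0+\sum_iw_ie_ie_i^\top.$$

Let $(\kappa,\beta)$ be either $(1,1)$ or the pair from Assumption 1, and put $\epsilon_j=16\kappa2^{-(2-\beta)j}$. Note that $\epsilon_{j+1}\le\epsilon_j/2$. Lemma 9(ii) with $\delta=2^{-j}\delta_i$ gives, for $j\ge0$,

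$$\mathbb E\min\{w_i,4^j\}\le4^j\epsilon_j\ell_i,\qquad\text{and hence}\qquad\mathbb P(w_i\ge4^j)\le\epsilon_j\ell_i. \tag{7}$$

Let $j_0$ be the first index with $\epsilon_{j_0}\le1/4$. For $j\ge j_0$ take Bernoulli variables $B_{ij}$ with means $\epsilon_j\ell_i$, independent of each other and of the noise. Let $A_j=\sum_iB_{ij}e_ie_i^\top$. Almost surely only finitely many $A_j$ are non-zero. We claim that

$$\mathbb EH^{-1}\succeq\mathbb E\Big((1+4^{j_0})I+\sum_{j\ge j_0}4^{j+1}A_j\Big)^{-1}. \tag{8}$$

**P** The weight $w_i$ is stochastically dominated by $\min\{w_i,4^{j_0}\}+\sum_{j\ge j_0}4^{j+1}B_{ij}$. For thresholds below $4^{j_0}$ this is due to the first term. For thresholds in $[4^j,4^{j+1})$ with $j\ge j_0$ it follows from (7). The quantity $\langle u,H^{-1}u\rangle$ is non-increasing and jointly convex in the independent weights. So we may substitute the dominating weights and then, by Jensen's inequality, replace the truncated terms by their means. These means are at most $4^{j_0}\ell_i$. **Q**

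**(iii) The weighted average.** Take $\kappa=\beta=1$, so that $j_0=6$. Let $P$ be the orthogonal projection onto the span of those $e_i$ for which some $B_{ij}=1$. Its expected rank is at most $2\epsilon_{j_0}d\le d/2$. The inverse in (8) dominates $(I-P)/(1+4^6)$. The matrix $M=\sum_i\ell_ie_ie_i^\top$ satisfies $M\preceq I$ and $\operatorname{tr}M=d$. By (i),

$$\operatorname{tr}(M\mathcal E)\ge c\,(d-\mathbb E\operatorname{rank}P)\ge cd/2.$$

This is the second inequality of the theorem.

**(iv) A test vector.** Fix a unit vector $u$. We correct $u$ level by level, so that it becomes almost orthogonal to the $e_i$ with large weights. Let $j_1=j_0+\lceil\log_2(1+d)\rceil$ and

$$R_j=(I-A_{j_1})\cdots(I-A_j),\qquad R_{j_1+1}=I,\qquad V=R_{j_0}u.$$

We claim that $\mathbb E\langle u,V\rangle\ge1/2$, that $\mathbb E\|V\|^2\le1$, and that $\mathbb E\langle V,A_jV\rangle\le20\epsilon_j^2$ for $j_0\le j\le j_1$.

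**P** We have $0\preceq\mathbb EA_j\preceq\epsilon_jI$ and $\mathbb EA_j^2\preceq(\mathbb EA_j)^2+\mathbb EA_j\preceq2\mathbb EA_j$. Hence $\mathbb E(I-A_j)^2\preceq I$. By independence, $\mathbb E\|R_jz\|^2\le\|z\|^2$ for every fixed $z$, and $\|\mathbb ER_j-I\|\le2\epsilon_j$. This proves the first two assertions. Expanding the square also gives

$$\mathbb E\|R_jz-z\|^2\le4\epsilon_j\|z\|^2. \tag{9}$$

Now fix $j$ and let $z=(I-A_{j-1})\cdots(I-A_{j_0})u$, with $z=u$ if $j=j_0$. This vector is independent of the levels from $j$ onwards, $\mathbb E\|z\|^2\le1$, and $V=R_jz$. Let $V^{i,0}$ and $V^{i,1}$ be the values of $V$ when $B_{ij}$ is set to $0$ and to $1$. Then $V^{i,1}=V^{i,0}-\langle e_i,z\rangle R_{j+1}e_i$. Since $\|e_i\|=1$,

$$\langle e_i,V^{i,1}\rangle=\langle e_i,V^{i,0}-z\rangle-\langle e_i,z\rangle\langle e_i,R_{j+1}e_i-e_i\rangle.$$

The event $B_{ij}=0$ has probability at least $1/2$ and is independent of $(V^{i,0},z)$. So $\mathbb E\langle e_i,V^{i,0}-z\rangle^2\le2\mathbb E\langle e_i,V-z\rangle^2$. Using (9) and $\sum_i\ell_ie_ie_i^\top\preceq I$, we get

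$$\mathbb E\langle V,A_jV\rangle=\epsilon_j\sum_i\ell_i\,\mathbb E\langle e_i,V^{i,1}\rangle^2\le4\epsilon_j\mathbb E\|V-z\|^2+8\epsilon_j\epsilon_{j+1}\mathbb E\|z\|^2\le20\epsilon_j^2.\quad\textbf{Q}$$

**(v) Conclusion.** With probability at least $1-\epsilon_{j_1}d\ge3/4$, all $A_j$ with $j>j_1$ vanish. This event is independent of

$$\tilde H=(1+4^{j_0})I+\sum_{j=j_0}^{j_1}4^{j+1}A_j.$$

By (8), the Cauchy–Schwarz inequality and (iv),

$$\mathbb E\langle u,H^{-1}u\rangle\ge\frac34\,\frac{(\mathbb E\langle u,V\rangle)^2}{\mathbb E\langle V,\tilde HV\rangle}\ge c\Big(4^{j_0}+\kappa^2\sum_{j=j_0}^{j_1}4^{-(1-\beta)j}\Big)^{-1}.$$

For $\kappa=\beta=1$ the bracket is at most $C\log(2+d)$. For $\beta<1$ it is bounded in terms of $\kappa$ and $\beta$. Together with (i), this proves the remaining statements. ■

### 5.3 Corollaries

**Proof of Corollary 4** Let $G_\epsilon$ solve (3) with $G_0=\epsilon I$. By Lemma 1, $\operatorname{dist}(G,G_\epsilon)\le2\operatorname{dist}(G,G+\epsilon I)$, which tends to zero with $\epsilon$. The minimax risk dominates every Bayes risk, so Theorem 3 gives the lower bounds. For $M=G$ we use its second inequality, in which the loss matrix is $G_\epsilon-\epsilon I\to G$ and $d\to D$.

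For the upper bound write $\theta=Z/\sqrt\epsilon$ with $Z$ standard Gaussian. The error of the posterior mean is the mean of $g\in\mathbb R^D$ under the density proportional to

$$e^{-\|Z+\sqrt\epsilon g\|^2/2}\prod_ip(\xi_i-\langle g,a_i\rangle).$$

The product has a finite first moment because the $a_i$ span $\mathbb R^D$, and its integral is almost surely positive. By dominated convergence the error tends almost surely to the error of the Pitman estimator, which does not depend on $\theta$. Fatou's lemma and Theorem 2 finish the proof. ■

**Proof of Corollary 5** The matrix $\Gamma_\alpha^{-1}$ solves (3) with $G_0=0$ and with $\delta^{\alpha-2}$ in place of $J(\delta)$, where $w_i=\delta_i^\alpha$. For $\alpha=1$ the two equations coincide. For $1<\alpha<2$ the new fixed point map $T_\alpha$ also contracts by the factor $1/2$. By (4) and $\ell_i\le1$, the distance $\operatorname{dist}(G,T_\alpha(G))$ is bounded in terms of $\alpha$. Hence so is $\operatorname{dist}(G,\Gamma_\alpha^{-1})$. Now apply Corollary 4 with Assumption 1. ■

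**Proof of Corollary 6** By scaling we may take $\sigma=1$. Let $m=D-1$ and observe

$$Y_j^\pm=\theta_0\pm\theta_j+\xi_j^\pm,\qquad j=1,\dots,m.$$

By symmetry and uniqueness all $\delta_i$ are equal. Since $\ell_i=\delta_i$ and $\sum_i\ell_i=D$, their common value is $\delta=D/(2m)\ge1/2$. The entry of $G^{-1}$ that belongs to $\theta_0$ is therefore $\delta/(2m)\ge1/(4m)$.

The averages $(Y_j^++Y_j^-)/2$ are $m$ independent observations of $\theta_0$ with the triangular noise density $p_2$. For this one-dimensional problem (3) reads $m\delta^2J(\delta)=1$. By (4) and Corollary 4, $\theta_0$ can be estimated with mean squared error at most $C/(m\log m)$. ■

**Proof of Corollary 7** Identify the span of $u,k(x_1,\cdot),\dots,k(x_n,\cdot)$ isometrically with $\mathbb R^D$. Put $a_i=k(x_i,\cdot)$ and $G_0=I$. Then $(\Lambda f,f(x_1),\dots,f(x_n))$ has the same law as $(\langle\theta,u\rangle,\langle\theta,a_1\rangle,\dots,\langle\theta,a_n\rangle)$. The Woodbury identity gives $v(\Lambda)=\langle u,G^{-1}u\rangle$, and the two theorems apply.

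A fixed $f$ in the unit ball corresponds to a vector $\theta_*$ with $\|\theta_*\|\le1$. Draw $Z\sim N(0,I)$, apply the posterior mean to the data $Y_i+\langle Z,a_i\rangle$, and subtract $Z$. The resulting error is that of the posterior mean when $\theta\sim N(\theta_*,I)$. The density of this law with respect to the prior has second moment $e^{\|\theta_*\|^2}\le e$. By the Cauchy–Schwarz inequality and Theorem 2, the mean absolute error is at most $(eC\,v(\Lambda))^{1/2}$. ■

**Proof of Corollary 8** All constants may depend on $\alpha$ and $\nu$. By cyclic symmetry and uniqueness, all $\delta_i$ equal some $\delta$. By (4), $N=qI$ with $q\asymp\delta^{2-\alpha}$, and $q$ is bounded. The eigenvalues of $K$ are of order $n(1+|m|)^{-2\nu-1}$ for $-n/2<m\le n/2$. Hence

$$n\delta^\alpha\asymp d=\operatorname{tr}K(K+qI)^{-1}\asymp\min\{n,(n/q)^{1/(2\nu+1)}\}.$$

If the minimum equals $n$, then $\delta\asymp q\asymp1$ and $n$ is bounded. For large $n$ we therefore get $\delta\asymp n^{-\nu/(\alpha\nu+1)}$. By symmetry, Theorem 2 and the second inequality of Theorem 3, the mean squared error at each $x_i$ is of order $\delta^2$.

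In the Gaussian model, $\int f$ has prior variance one, and the data depend on it only through their average. This average equals $\int f$ plus an independent error of variance $q/n+O(n^{-2\nu-1})$. So $v(\Lambda)\asymp q/n\asymp n^{-(2\nu+1)/(\alpha\nu+1)}$, and Corollary 7 applies. ■

## References

Y. Baraud, L. Birgé, and M. Sart. A new method for estimation and model selection: ρ-estimation. *Inventiones Mathematicae*, 2017.

J. Barbier, F. Krzakala, N. Macris, L. Miolane, and L. Zdeborová. Optimal errors and phase transitions in high-dimensional generalized linear models. *Proceedings of the National Academy of Sciences*, 2019.

J. Bi and K. P. Bennett. A geometric approach to support vector regression. *Neurocomputing*, 2003.

B. Z. Bobrovsky, E. Mayer-Wolf, and M. Zakai. Some classes of global Cramér–Rao bounds. *Annals of Statistics*, 1987.

M. B. Cohen and R. Peng. $\ell_p$ row sampling by Lewis weights. In *Symposium on Theory of Computing*, 2015.

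S. Compton and T. Schramm. Algorithms for adaptive and heteroskedastic linear regression at the computational threshold. arXiv:2608.18402, 2026.

S. Compton and G. Valiant. Attainability of two-point testing rates for finite-sample location estimation. arXiv:2502.05730, 2025.

S. Grünewälder. Compact convex projections. *Journal of Machine Learning Research*, 2018.

S. Gupta, J. C. H. Lee, E. Price, and P. Valiant. Finite-sample maximum likelihood estimation of location. In *Advances in Neural Information Processing Systems*, 2022.

I. A. Ibragimov and R. Z. Has'minskii. *Statistical Estimation: Asymptotic Theory*. Springer, 1981.

A. Jambulapati, J. R. Lee, Y. P. Liu, and A. Sidford. Sparsifying generalized linear models. In *Symposium on Theory of Computing*, 2024.

D. R. Lewis. Finite dimensional subspaces of $L_p$. *Studia Mathematica*, 1978.

L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures and Algorithms*, 2007.

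A. W. Marcus, D. A. Spielman, and N. Srivastava. Interlacing families II: Mixed characteristic polynomials and the Kadison–Singer problem. *Annals of Mathematics*, 2015.

T. P. Minka. Expectation propagation for approximate Bayesian inference. In *Uncertainty in Artificial Intelligence*, 2001.

S. Nitzan, A. Olevskii, and A. Ulanovskii. Exponential frames on unbounded sets. *Proceedings of the American Mathematical Society*, 2016.

M. Reiß and L. Selk. Efficient estimation of functionals in nonparametric boundary models. *Bernoulli*, 2017.

P. M. Vaidya. A new algorithm for minimizing convex functions over convex sets. *Mathematical Programming*, 1996.

Q. Wang and C. Gao. Instance-optimal adaptive location estimation via multiscale mid-summaries. arXiv:2609.20749, 2026.

Y. Yi and M. Neykov. Non-asymptotic bounds for the $\ell_\infty$ estimator in linear regression with uniform noise. *Bernoulli*, 2024.
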